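\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rel}[2]{\mathrel{\overset{\scriptscriptstyle(#1)}{#2}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\EX}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Bounds for Secure Joint Source-Channel Coding of Multimodal Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the transmission of a memoryless multimodal source over a discrete memoryless wiretap channel with the aid of a secret key. All alphabets are finite, and the encoder sees a subset of the modalities. Each modality has a distortion constraint and a convex, continuous per-letter perception constraint, and each subset of modalities has an equivocation constraint. Kozlov, Mirmohseni, and Tafazolli proved outer and inner bounds for this problem that meet when the channel is less noisy. We give a short proof of the same bounds. The simplification is in the inner bound: we join an ordinary source code to an ordinary channel code by a key-dependent permutation of the messages, and one application of Jensen's inequality controls the leakage of every subset. Compression, the key, and the wiretap channel enter as the three factors of a single product. The argument needs no likelihood encoder, soft covering lemma, or approximating distribution.
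\end{abstract}

\section{Introduction}
A semantic source has several correlated components, some of which must be reconstructed although the encoder does not observe them \cite{liu2022}. The quality of a reconstruction can be measured by its distortion and by the closeness of its distribution to that of the source, which is called perception \cite{blau2019,chen2022}. When the channel is wiretapped, each component, and each group of components, may also need its own level of secrecy.

Lossy transmission over a wiretap channel with a secret key is studied in \cite{yamamoto1997} for a single source and in \cite{kozlov2025} for a semantic source with two components. Kozlov, Mirmohseni, and Tafazolli \cite{kozlov2026} treat finite-alphabet memoryless sources with any number of modalities, under distortion, per-letter perception, and equivocation constraints. They obtain outer and inner bounds that agree for less noisy channels.

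Most of the work in \cite{kozlov2026} goes into the inner bound. It uses a likelihood encoder \cite{song2016} with a separate random codebook for each key, and the soft covering lemma to pass to an idealised distribution. Under that distribution, distortion and perception are controlled by concentration over the codebook, and the leakage is split into five terms, two of which require list-size estimates. Continuity of entropy then carries the result back to the true distribution.

In this paper, we prove the same bounds without any of these steps. We fix one textbook source code and one textbook channel code, and let the key select a permutation that matches the messages of the first to those of the second. Distortion and perception are then guaranteed for \textit{every} choice of permutations, so the choice has to serve secrecy only. A one-shot lemma, proved by Jensen's inequality, makes this choice for all subsets at once. Our outer bound follows the route of \cite{kozlov2026} and includes a proof of the channel inequality quoted there. The multimodal rate-distortion-perception function (RDPF), which \cite{kozlov2026} derives first and builds upon, follows here as a special case.

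The tools have a history. A random assignment of cryptograms to messages for each key goes back to Shannon's random cipher \cite{shannon1949}. The work closest to our lemma is that of Hayashi and Matsumoto \cite{hayashi2016}, who place a random affine map before a given channel code and bound the leakage of subsets of dependent, non-uniform messages by R\'enyi-type quantities. The Jensen step is the one used for channel resolvability in \cite{hayashi2006,hou2013}, and the use of cyclic shifts for per-letter perception comes from \cite{chen2022}. Our contribution is to reduce the lossy, partially observed, keyed problem of \cite{kozlov2026} to one estimate of this kind. The reduction rests on the fact that the output of a plain covering code is already as unpredictable as required, given any subset of the modalities.

\section{Problem Statement}
\subsection{Notation}
We follow the notation of \cite{kozlov2026}. All random variables (r.v.s) have finite alphabets, and logarithms are to base 2. We write $[m]\doteq\{1,\dots,m\}$ and $[x]^+\doteq\max\{x,0\}$, and $2^{[m]}_*$ is the family of non-empty subsets of $[m]$. For $\bS=(S_1,\dots,S_m)$, the tuple $\bS_A$ collects the components in $A$, $\bS_{A,j}$ is its $j$-th sample, and $\bS_A^k$ is a block of $k$ samples. The letter $p$ denotes a probability mass function (pmf) of single letters, and $\sP$ denotes the true pmf of blocks and messages. Conditional pmfs given events of probability zero are chosen arbitrarily. An event holds with high probability (w.h.p.) if its probability tends to one as the block length grows.

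The typical set $\mathcal{T}^k_\delta(X)$ consists of the sequences $x^k$ in which each letter $x$ has relative frequency within $\delta p(x)$ of $p(x)$. For such a sequence and any real function $h$ on the support of $X$, the definition gives
\begin{equation}
\Bigl|\tfrac1k\textstyle\sum_{j=1}^k h(x_j)-\EX h(X)\Bigr|\le\delta\EX|h(X)|.
\label{eq:average}
\end{equation}

\subsection{Problem Statement}
The source emits independent and identically distributed (i.i.d.) samples of $\bS\sim p_{\bS}$, of which the encoder sees the modalities in a fixed set $E\in2^{[m]}_*$. A memoryless channel $p_{YZ|X}$ delivers $Y^n$ to the decoder and $Z^n$ to the eavesdropper. The encoder and the decoder share a key $K$, independent of the source and uniform on a set $\cK$ with $\frac1k\log|\cK|\to R_k$. Modality $i$ has a distortion measure $d_i$ and a perception measure $\phi_i$, both with values in $[0,\infty)$. The function $\phi_i$ takes two pmfs as arguments and is convex and continuous in the second.

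\begin{definition}[Code]
In an $(n,k)$ code, the encoder maps $(\bS_E^k,K)$ to $X^n$ and the decoder maps $(Y^n,K)$ to $\hS^k$. Each may use independent private randomness.
\end{definition}

\begin{definition}[Achievable Tuple]\label{def:ach}
A tuple $(r,R_k,\bD,\bP,\boldsymbol{\Delta})$ with $r,R_k\ge0$ is achievable if, for each $\epsilon>0$ and all large $k$, some $(n,k)$ code with $n\le k(r+\epsilon)$ satisfies
\begin{align}
\tfrac1k\textstyle\sum_{j=1}^k\EX d_i(S_{i,j},\hat S_{i,j})&\le D_i+\epsilon,\label{eq:dist}\\
\textstyle\max_{j\in[k]}\phi_i(p_{S_i},p_{\hat S_{i,j}})&\le P_i+\epsilon,\label{eq:perc}\\
\tfrac1kH(\bS_A^k|Z^n)&\ge\Delta_A-\epsilon\label{eq:eqv}
\end{align}
for every $i\in[m]$ and $A\in2^{[m]}_*$.
\end{definition}

\begin{definition}\label{def:cap}
Let $C$ be the maximum of $I(X;Y)$ over $p_X$, and $C_s$ the maximum of $I(V;Y)-I(V;Z)$ over Markov chains $V\to X\to(Y,Z)$.\footnote{The restriction $|\mathcal V|\le|\mathcal X|$ of \cite{kozlov2026} gives the same value. With $p_X$ and $p_{X|V}$ fixed, the difference is affine in $p_V$, which is subject to $|\mathcal X|$ linear equations. It is therefore maximised by some $p_V$ with at most $|\mathcal X|$ non-zero entries.} If this difference is never negative, the channel is called less noisy.
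\end{definition}

\subsection{Multimodal Rate-Distortion-Perception Function}
A test channel $p_{\hS|\bS_E}$ defines the joint pmf $p_{\bS\hS}=p_{\bS}p_{\hS|\bS_E}$. Let $\mathcal P(\bD,\bP)$ be the set of test channels for which
\begin{equation*}
\EX d_i(S_i,\hat S_i)\le D_i,\quad\phi_i(p_{S_i},p_{\hat S_i})\le P_i,\quad\forall i\in[m].
\end{equation*}
For $i\notin E$, \cite{kozlov2026} uses the measure $\sum_{s_i}p(s_i|\mathbf s_E)d_i(s_i,\hat s_i)$, which has the same expectation because $\bS\to\bS_E\to\hS$. We abbreviate $I_A\doteq I(\bS_A;\hS)$. The same Markov chain gives $I(\bS;\hS)=I_E$, and so
\begin{equation}
I(\bS;\hS|\bS_A)=I_E-I_A,\quad\forall A\in2^{[m]}_*.
\label{eq:chain}
\end{equation}
The RDPF $R(\bD,\bP)$ is the least asymptotic rate, in bits per sample, of a noiseless description of $\bS_E^k$ from which \eqref{eq:dist} and \eqref{eq:perc} can be met without a key.

\section{Main Results}
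\subsection{Key-Dependent Permutations}
Consider a message $W\in[N]$, $N\ge2$, jointly distributed with a finite family of secrets $\{T_A\}_{A\in\mathcal A}$, and an independent key $K$ uniform on $\cK$. Let $q(z|l)$ be a channel with inputs in $[N]$, and put $q(z)\doteq\frac1N\sum_lq(z|l)$. Let $(\bar L,\bar Z)$ be a uniform input and its output, independent of all the other r.v.s, and define
\begin{equation}
\Lambda_A\doteq\sP(W|T_A)\cdot\frac1{|\cK|}\cdot\frac{q(\bar Z|\bar L)}{q(\bar Z)}.
\label{eq:lambda}
\end{equation}
The last factor, and hence $\Lambda_A$, is always at most $N$.

\begin{lemma}[Permutation Lemma]\label{lemma:perm}
Suppose that $\gamma_A\ge1$ and $\Pr(\Lambda_A>\gamma_A)\le\eta$ for all $A\in\mathcal A$. Then there are permutations $\{\pi_\kappa\}_{\kappa\in\cK}$ of $[N]$ such that the output $Z$ of $q$ for the input $L=\pi_K(W)$ satisfies, for all $A\in\mathcal A$,
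\begin{equation}
I(T_A;Z)\le\log\gamma_A+|\mathcal A|\,(2+\eta\log N).
\label{eq:lemma}
\end{equation}
\end{lemma}
We prove the lemma in Subsection~\ref{sub:lemma}.

\subsection{Outer and Inner Bounds}
The next two statements are Theorems 1 and 2 of \cite{kozlov2026}, including the refinement for less noisy channels. They are proved in Subsections~\ref{sub:outer} and~\ref{sub:inner}.

\begin{theorem}[Outer Bound]\label{thm:outer}
Every achievable tuple admits a test channel in $\mathcal P(\bD,\bP)$ with $I_E\le rC$ and
\begin{equation*}
\Delta_A\le H(\bS_A)-[I_A-R_k-rC_s]^+,\quad\forall A\in2^{[m]}_*.
\end{equation*}
For a less noisy channel, the same holds with $I(X;Y)$ in place of $C$ and $I(X;Y)-I(X;Z)$ in place of $C_s$, for one input pmf $p_X$ common to all the inequalities.
\end{theorem}

\begin{theorem}[Inner Bound]\label{thm:inner}
Take a test channel in $\mathcal P(\bD,\bP)$ and a Markov chain $V\to X\to(Y,Z)$, and put $c_V\doteq[I(V;Y)-I(V;Z)]^+$. The tuple $(r,R_k,\bD,\bP,\boldsymbol{\Delta})$ is achievable whenever, for all $A\in2^{[m]}_*$,
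\begin{align}
I_E&\le rI(V;Y),\label{eq:inner-rate}\\
\Delta_A&\le H(\bS_A)-[I_A-R_k-rc_V]^+.\label{eq:inner-sec}
\end{align}
\end{theorem}

\begin{remark}
For a less noisy channel, Theorem~\ref{thm:inner} with $V=X$ matches the second part of Theorem~\ref{thm:outer}, so the region is determined exactly.
\end{remark}

\begin{remark}
With no key, $\boldsymbol\Delta=0$, and the noiseless binary channel $Y=Z=X$, an $(n,k)$ code is a source code with $2^n$ messages. The secrecy conditions hold automatically since $I_A\le H(\bS_A)$. The two theorems thus give $R(\bD,\bP)=\min_{\mathcal P(\bD,\bP)}I(\bS_E;\hS)$, which is \cite[Lemma~1]{kozlov2026}.
\end{remark}

The form of \eqref{eq:inner-sec} can be read from \eqref{eq:lambda}. In our code, the three factors are bounded with exponents $I_A-rI(V;Y)$, $-R_k$, and $rI(V;Y)-rc_V$ per source sample. These add up to $I_A-R_k-rc_V$, and the condition $\gamma_A\ge1$ produces the positive part.

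\section{Proofs}
\subsection{Proof of Lemma~\ref{lemma:perm}}\label{sub:lemma}
For a fixed family $\pi=\{\pi_\kappa\}$, the ratio $\sP(Z|T_A)/q(Z)$ equals
\begin{equation}
F_A\doteq\sum_{\kappa,w}\frac{\sP(w|T_A)}{|\cK|}\,\frac{q(Z|\pi_\kappa(w))}{q(Z)}.
\label{eq:F}
\end{equation}
With $e_A(\pi)\doteq\EX\log(1+F_A/\gamma_A)\ge0$, the non-negativity of divergence gives
\begin{align}
I(T_A;Z)&=\EX\log F_A-D(\sP_Z\|q)\nonumber\\
&\le\log\gamma_A+e_A(\pi).
\label{eq:excess}
\end{align}

Now draw the permutations uniformly, independently of each other and of $(\{T_A\},W,K)$. Then $L$ is uniform and independent of $(\{T_A\},W,K)$, so we may take $(\bar L,\bar Z)=(L,Z)$. Condition on $\Omega\doteq(T_A,W,K,L,Z)$. Since $Z$ depends on $\pi$ only through $L$, the family $\pi$ is then uniform subject to $\pi_K(W)=L$.

The term $(\kappa,w)=(K,W)$ of \eqref{eq:F} is $\Lambda_A$. In every other term, $\pi_\kappa(w)$ takes each value with probability at most $\frac1{N-1}\le\frac2N$, so $q(Z|\pi_\kappa(w))$ has conditional mean at most $2q(Z)$. The weights $\sP(w|T_A)/|\cK|$ sum to one, and therefore $\EX[F_A|\Omega]\le\Lambda_A+2$. Hence
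\begin{equation*}
\EX e_A(\pi)\rel{a}{\le}\EX\log(3+\Lambda_A/\gamma_A)\rel{b}{\le}2+\eta\log N,
\end{equation*}
where (a) uses Jensen's inequality given $\Omega$ and $\gamma_A\ge1$, and (b) holds because $3+\Lambda_A/\gamma_A$ never exceeds $4N$ and exceeds $4$ with probability at most $\eta$. Some $\pi$ thus has $\sum_Ae_A(\pi)\le|\mathcal A|(2+\eta\log N)$. The summands are non-negative, so each obeys this bound, and \eqref{eq:excess} gives \eqref{eq:lemma}.

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sub:outer}
Take $\epsilon>0$ and a code as in Definition~\ref{def:ach}, with $k$ so large that $\log|\cK|\le k(R_k+\epsilon)$. Let $J$ and $Q$ be uniform on $[k]$ and $[n]$, independent of everything else. Put $(\bS,\hS)\doteq(\bS_J,\hS_J)$ and $(X,Y,Z)\doteq(X_Q,Y_Q,Z_Q)$.

The source is i.i.d. and the encoder sees only $\bS_E^k$, so $\bS_j\to\bS_{E,j}\to\hS_j$ for each $j$. The pmf of $(\bS,\hS)$ therefore comes from the average of $k$ test channels. By \eqref{eq:dist}, \eqref{eq:perc}, and the convexity of $\phi_i$, this average lies in $\mathcal P(\bD+\epsilon,\bP+\epsilon)$. For every $A$, with $T\doteq\bS_A^k$,
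\begin{equation}
kI_A\rel{a}{\le}\textstyle\sum_jI(\bS_{A,j};\hS_j)\rel{b}{\le}I(T;\hS^k)\rel{c}{\le}I(T;Y^n|K),
\label{eq:source-converse}
\end{equation}
where (a) holds as $J$ is independent of $\bS_{A,J}$, (b) as the samples are independent, and (c) by data processing and the independence of $K$ and $T$. Since $(T,K)\to X^n\to Y^n$ and the channel is memoryless, the case $A=E$ gives
\begin{equation}
kI_E\le I(X^n;Y^n)\le nI(X;Y).
\label{eq:rate-converse}
\end{equation}

For secrecy we use the telescoping identity behind \cite{csiszar1978}. Let $G_t\doteq(Y^{t-1},Z_{t+1},\dots,Z_n)$ and $G\doteq(Q,G_Q)$. The tuples $(G_t,Y_t)$ and $(G_{t+1},Z_{t+1})$ consist of the same r.v.s, so
\begin{align}
&I(T;Y^n)-I(T;Z^n)\nonumber\\
&\quad=\textstyle\sum_{t=1}^n\bigl(I(T;G_t,Y_t)-I(T;G_t,Z_t)\bigr)\nonumber\\
&\quad=n\bigl(I(T;Y|G)-I(T;Z|G)\bigr)\le nc.
\label{eq:telescope}
\end{align}
Here we may take $c=C_s$, because $(T,G)\to X\to(Y,Z)$ and Definition~\ref{def:cap} applies given each value of $G$. For a less noisy channel we may take $c=I(X;Y)-I(X;Z)$. Indeed,
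\begin{equation*}
I(X;Y)=I(G;Y)+I(T;Y|G)+I(X;Y|T,G),
\end{equation*}
the same identity holds for $Z$, and the first and third terms are at least as large for $Y$ as for $Z$. In both cases $c\ge0$.

By \eqref{eq:source-converse} and \eqref{eq:telescope},
\begin{equation*}
kI_A-\log|\cK|\le I(T;Y^n)\le I(T;Z^n)+nc.
\end{equation*}
Together with $I(T;Z^n)\ge0$, \eqref{eq:eqv}, and \eqref{eq:rate-converse}, this yields
\begin{align*}
I_E&\le(r+\epsilon)I(X;Y)\le(r+\epsilon)C,\\
\Delta_A-\epsilon&\le H(\bS_A)-[I_A-R_k-\epsilon-(r+\epsilon)c]^+.
\end{align*}
The pair $(p_{\hS|\bS_E},p_X)$ does not depend on $A$ and lies in a compact set, on which all the constraints are continuous. Any limit point as $\epsilon\to0$ satisfies the theorem.

\subsection{Proof of Theorem~\ref{thm:inner}}\label{sub:inner}
We use three textbook facts, none of which concerns secrecy. They hold for any pair of r.v.s $(V,Y)$ and any $\delta>0$.
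\begin{itemize}
\item \emph{Covering} \cite[Lemma~3.3]{elgamal2011}. If $R>I(V;Y)$, there are sets of at most $2^{kR}$ sequences $v^k$ such that an i.i.d. $Y^k$ is w.h.p. jointly $\delta$-typical with a member of the set.
\item \emph{Conditional typicality} \cite[Sec.~2.5]{elgamal2011}. If $v^k\in\mathcal T^k_\delta(V)$ is sent through the memoryless channel $p_{Y|V}$, then $(v^k,Y^k)\in\mathcal T^k_{2\delta}(V,Y)$ w.h.p., uniformly in $v^k$.
\item \emph{Channel coding} \cite[Sec.~3.1]{elgamal2011}. If $R<I(V;Y)$, there are codes for $p_{Y|V}$ with any number $N\le2^{nR}$ of codewords, all in $\mathcal T^n_\delta(V)$, whose maximal error probability tends to zero.\footnote{A joint typicality decoder never selects an atypical codeword, so the usual expurgation leaves only typical ones.}
\end{itemize}

If the chain in the theorem has $I(V;Y)=0$, then $I(\bS;\hS)=I_E=0$. It then suffices to send a constant and let the decoder draw $\hS^k$ i.i.d. from $p_{\hS}$. So assume $I(V;Y)>0$, fix $\delta\in(0,\frac12)$, and put
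\begin{equation*}
n\doteq\bigl\lceil k\bigl(r+3\delta/I(V;Y)\bigr)\bigr\rceil.
\end{equation*}
Below, $k$ is large, and the constants in $O(\delta)$ depend only on $r$ and the pmfs in the theorem.

\subsubsection{Coding scheme}
The encoder is the cascade
\begin{equation*}
\bS_E^k\ \to\ W=(U^k,B)\ \to\ L=\pi_K(W)\ \to\ X^n.
\end{equation*}
Take a set of reconstruction sequences of rate $I_E+\delta$ that covers $\bS_E^k$, and add all cyclic shifts of its members. The resulting set $\mathcal U$ has at most $k2^{k(I_E+\delta)}$ elements. The encoder draws $U^k$ uniformly from the members of $\mathcal U$ that are jointly $\delta$-typical with $\bS_E^k$, or from all of $\mathcal U$ if there are none. Given $(\bS_E^k,U^k)$, the unobserved modalities are the output of the memoryless channel $p_{\bS_{[m]\setminus E}|\bS_E}$. Conditional typicality therefore gives
\begin{equation}
(\bS^k,U^k)\in\mathcal T^k_{2\delta}(\bS,\hS)\quad\text{w.h.p.}
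\label{eq:typical}
\end{equation}

The padding $B$ is drawn privately and uniformly from a set of size $M\doteq\lfloor2^{k(rI(V;Y)-I_E)}\rfloor+1$. We identify the alphabet of $W=(U^k,B)$ with $[N]$, where, by \eqref{eq:inner-rate},
\begin{equation}
2\le N=|\mathcal U|M\le2^{k(rI(V;Y)+2\delta)}.
\label{eq:N}
\end{equation}
As $nI(V;Y)\ge k(rI(V;Y)+3\delta)$, there is a channel code $\{v^n(l)\}_{l\in[N]}$ with $\delta$-typical codewords and vanishing maximal error probability. The encoder generates $X^n$ by passing $v^n(L)$ through the memoryless channel $p_{X|V}$. The decoder estimates $L$, applies $\pi_K^{-1}$, and outputs the first component of the result. Thus $\hS^k=U^k$ w.h.p., uniformly over the choice of permutations.

\subsubsection{Distortion and perception}
The pmf of $(\bS^k,U^k)$ is invariant under simultaneous cyclic shifts. Hence all the pairs $(\bS_j,U_j)$ have the same pmf, which is the expected joint type of $(\bS^k,U^k)$. By \eqref{eq:typical} and reliable decoding, the pmf of $(\bS_j,\hS_j)$ is within total variation distance $\delta+o(1)$ of $p_{\bS\hS}$, uniformly in $j$. Since $d_i$ is bounded and $\phi_i(p_{S_i},\cdot)$ is continuous, \eqref{eq:dist} and \eqref{eq:perc} hold for small $\delta$ and large $k$.

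\subsubsection{Equivocation}
We apply Lemma~\ref{lemma:perm} with $\mathcal A=2^{[m]}_*$, $T_A=\bS_A^k$, and $q(z^n|l)=\prod_tp_{Z|V}(z_t|v_t(l))$. To bound the factors of \eqref{eq:lambda}, we use a standard change of measure. For any r.v.s $(\xi,\zeta)$ and any conditional pmf $\mathsf Q$, the ratio $\mathsf Q(\xi|\zeta)/\sP(\xi|\zeta)$ has mean at most one. By Markov's inequality, with probability at least $1-1/k$,
\begin{equation}
\sP(\xi|\zeta)\ge\mathsf Q(\xi|\zeta)/k.
\label{eq:markov}
\end{equation}

For the source factor we have, w.h.p.,
\begin{align}
\sP(W|\bS_A^k)&\rel{a}{=}\frac1M\,\frac{\sP(U^k|\bS^k)\,\sP(\bS^k|\bS_A^k)}{\sP(\bS^k|\bS_A^k,U^k)}\nonumber\\
&\rel{b}{\le}\frac kM\prod_{j=1}^k\frac{p_{\bS|\bS_A}(\bS_j|\bS_{A,j})}{p_{\bS|\bS_A\hS}(\bS_j|\bS_{A,j},U_j)}\nonumber\\
&\rel{c}{\le}\frac kM\,2^{-k(I_E-I_A-O(\delta))}\nonumber\\
&\le2^{k(I_A-rI(V;Y)+O(\delta))},
\label{eq:source-factor}
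\end{align}
where (a) is Bayes' rule, (b) uses $\sP(U^k|\bS^k)\le1$ and the i.i.d. source in the numerator and \eqref{eq:markov} in the denominator, and (c) follows from \eqref{eq:typical}, \eqref{eq:average}, and \eqref{eq:chain}.

For the channel factor, $(v^n(\bar L),\bar Z^n)\in\mathcal T^n_{2\delta}(V,Z)$ w.h.p. by conditional typicality. Applying \eqref{eq:markov} to $\bar Z^n\sim q$, and then \eqref{eq:average}, we get, w.h.p.,
\begin{align*}
\frac{q(\bar Z^n|\bar L)}{q(\bar Z^n)}&\le k\prod_{t=1}^n\frac{p_{Z|V}(\bar Z_t|v_t(\bar L))}{p_Z(\bar Z_t)}\\
&\le2^{k(rI(V;Z)+O(\delta))}.
\end{align*}
This factor is also at most $N$. By \eqref{eq:N} and the identity $\min\{I(V;Y),I(V;Z)\}=I(V;Y)-c_V$, w.h.p.,
\begin{equation}
\frac{q(\bar Z^n|\bar L)}{q(\bar Z^n)}\le2^{k(rI(V;Y)-rc_V+O(\delta))}.
\label{eq:channel-factor}
\end{equation}

Multiplying \eqref{eq:source-factor}, \eqref{eq:channel-factor}, and $1/|\cK|\le2^{-k(R_k-\delta)}$ shows that, for a constant $b>0$ and every $A$, w.h.p.,
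\begin{equation*}
\Lambda_A\le\gamma_A\doteq2^{k([I_A-R_k-rc_V]^++b\delta)}.
\end{equation*}
Lemma~\ref{lemma:perm}, with $\eta=o(1)$ and $\log N=O(k)$, now provides permutations for which
\begin{equation*}
\tfrac1kI(\bS_A^k;Z^n)\le[I_A-R_k-rc_V]^++b\delta+o(1)
\end{equation*}
for all $A\in2^{[m]}_*$ at once. Since $H(\bS_A^k)=kH(\bS_A)$, condition \eqref{eq:inner-sec} gives \eqref{eq:eqv} for small $\delta$ and all large $k$. For such $\delta$ and $k$ we also have $n\le k(r+\epsilon)$, which completes the proof.

\begin{thebibliography}{13}
\bibitem{liu2022}
J.~Liu, S.~Shao, W.~Zhang, and H.~V. Poor, ``An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~9, 2022.

\bibitem{blau2019}
Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.

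\bibitem{chen2022}
J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, 2022, arXiv:2204.06049.

\bibitem{yamamoto1997}
H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.

\bibitem{kozlov2025}
D.~Kozlov, M.~Mirmohseni, and R.~Tafazolli, ``Secure semantic communication over wiretap channels: Rate-distortion-equivocation tradeoff,'' arXiv:2509.12142, 2025.

\bibitem{kozlov2026}
D.~Kozlov, M.~Mirmohseni, and R.~Tafazolli, ``Secure joint source-channel coding of multimodal semantic sources,'' arXiv:2605.14334, 2026.

\bibitem{song2016}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.

\bibitem{shannon1949}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, 1949.

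\bibitem{hayashi2016}
M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016, arXiv:1202.1332.

\bibitem{hayashi2006}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{hou2013}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product distributions,'' arXiv:1302.0215, 2013.

\bibitem{csiszar1978}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

\bibitem{elgamal2011}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
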